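# A Short Proof of the Local Integration Theorem for Prox-Regular Functions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the following theorem of Boralugoda and Poliquin. Suppose that two lower semicontinuous functions on a Hilbert space are prox-regular at $\bar x$ for $\bar v$ and have the same limiting subgradients near $\bar x$, and that one of them is subdifferentially continuous at $\bar x$ for $\bar v$. Then so is the other, and their difference is constant on the set of points near $\bar x$ that have a subgradient near $\bar v$. The proof minimizes linear perturbations of one function and compares two subgradient inequalities. It does not use the regularity theory of Moreau envelopes.

*Keywords:* Prox-regular, integration of subgradients, subdifferential continuity, proximal subgradients, variational principle.

*2020 Mathematics Subject Classification:* 49J52, 49J53

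## 1. Introduction and main result

The integration problem of nonsmooth analysis asks when two functions with the same subgradients must differ by a constant. They must if both are proper, lower semicontinuous (l.s.c.) and convex; this is due to Moreau [9] in Hilbert spaces and to Rockafellar [13], [14] in Banach spaces. Some such hypothesis is needed, since Benoist [1] constructed Lipschitz functions on the line with the same proximal subgradients and a nonconstant difference.

Poliquin [10] obtained a local integration theorem for primal-lower-nice functions in finite dimensions. For Hilbert spaces see Thibault and Zagrodny [16] and Bernard, Thibault and Zagrodny [3]. A Banach space version, for the Clarke–Rockafellar subdifferential, was proved by Ivanov, Konstantinov and Zlateva [7] by means of slopes. The larger class of prox-regular functions, introduced by Poliquin and Rockafellar [11], was treated by Boralugoda and Poliquin [4]. Their theorem is the subject of this note.

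Throughout, $X$ is a real Hilbert space. Let $f:X\to\overline{\mathbb R}$ be l.s.c. and finite at $x$. A vector $v$ is a *proximal subgradient*, written $v\in\partial_p f(x)$, if for some $r\ge0$ the inequality

$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac r2\|y-x\|^2 \tag{1}$$

holds for all $y$ near $x$. It is a *limiting subgradient*, written $v\in\partial f(x)$, if it is the weak limit of vectors $v_n\in\partial_p f(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$. There are no subgradients where $f$ is infinite. We use two immediate consequences of these definitions: $0\in\partial f(x)$ at a local minimizer with finite value, and adding a function $a\|\cdot\|^2+\langle b,\cdot\rangle+c$ to $f$ translates $\partial f(x)$ by $2ax+b$.

Let $\bar v\in\partial f(\bar x)$. The function $f$ is *prox-regular at $\bar x$ for $\bar v$* if there are $\varepsilon>0$ and $r\ge0$ such that (1) holds whenever $v\in\partial f(x)$ and the four numbers

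$$\|y-\bar x\|,\qquad \|x-\bar x\|,\qquad \|v-\bar v\|,\qquad |f(x)-f(\bar x)|$$

are less than $\varepsilon$. It is *subdifferentially continuous at $\bar x$ for $\bar v$* if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in norm with $v\in\partial f(x)$.

**Theorem 1.1 (Boralugoda and Poliquin [4], Theorem 1.2).** *Let $f_1,f_2:X\to\overline{\mathbb R}$ be l.s.c. and prox-regular at $\bar x$ for $\bar v\in\partial f_1(\bar x)\cap\partial f_2(\bar x)$. Suppose that $\partial f_1=\partial f_2$ on a neighborhood of $\bar x$ and that $f_1$ is subdifferentially continuous at $\bar x$ for $\bar v$. Then $f_2$ is subdifferentially continuous at $\bar x$ for $\bar v$, and there are $k\in\mathbb R$ and $\varepsilon>0$ such that*

$$f_1(x)=f_2(x)+k$$

*whenever $\|x-\bar x\|\le\varepsilon$ and some $v\in\partial f_1(x)$ satisfies $\|v-\bar v\|\le\varepsilon$.*

Neither the continuity hypothesis nor the restriction on $v$ can be dropped.

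**Example 1.2 ([4], Examples 1.3 and 1.4).** Take $X=\mathbb R$ and $\bar x=\bar v=0$, and let $H$ equal $0$ on $(-\infty,0]$ and $1$ on $(0,\infty)$. The pair $H$, $2H$ meets every hypothesis except subdifferential continuity, and the conclusion fails. The pair $\sqrt{\max\{x,0\}}$, $\sqrt{\max\{x,0\}}+H(x)$ meets every hypothesis, but its difference is not constant on any neighborhood of $0$.

The proof in [4] is the only earlier one known to us. It develops estimates for the Moreau envelopes and proximal mappings of both functions. It then invokes two results on prox-regularity, which Bernard and Thibault [2] extended from [11] to Hilbert spaces. One concerns the monotonicity of $f$-attentive localizations of $\partial f$. The other gives the resolvent formula for the proximal mapping and the $\mathcal C^{1+}$ smoothness of the envelope. The two proximal mappings are then identified, and equality of the envelopes is transferred back to the functions.

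The proof below starts from the definitions and quotes none of these results. Its simplification comes from giving the two functions different roles. We minimize only $f_2$, and we take the Lipschitz dependence of the minimizer only from $f_1$. Along the minimizers, the difference of the functions has quadratically small increments, so it is constant. No envelope is differentiated, and there are no two proximal mappings to identify.

The ingredients are not new. Our mapping $p$ is a localized proximal mapping after a change of variable, and our function $h$ is the corresponding difference of envelopes. The underlying parametrization is therefore that of Minty [8] and Moreau [9], as in [10] and [4]. Minimizers of linear perturbations over a ball are the objects of tilt stability; see [12] and [6]. Obtaining minimizers on a dense set and passing to the limit by monotonicity is a familiar device in Hilbert spaces; compare [2]. Comparing subgradient inequalities at nearby points goes back to the convex case [13].

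## 2. Proof of the main result

We need one substitute for compactness, which has nothing to do with prox-regularity and is trivial in finite dimensions. It is a special case of Stegall's variational principle [15]. For completeness we prove it, using the iteration of Borwein and Preiss [5].

**Lemma 2.1.** *Let $B=\{y\in X:\|y\|\le\rho\}$, and let $g:B\to\mathbb R\cup\{+\infty\}$ be l.s.c., bounded below and somewhere finite. Then $g-\langle u,\cdot\rangle$ attains its minimum over $B$ for a dense set of $u\in X$.*

**Proof.** The hypotheses are unaffected by subtracting a continuous linear function from $g$, so it suffices to find such vectors arbitrarily close to $0$. Fix $\eta>0$. Starting from $\varphi_1=g-\eta\|\cdot\|^2$, choose $x_n\in B$ and define $\varphi_{n+1}$ recursively by

$$\varphi_n(x_n)\le\inf_B\varphi_n+8^{-n},\qquad \varphi_{n+1}=\varphi_n+2^{-n}\eta\|\cdot-x_n\|^2 .$$

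Since $\varphi_{n+1}(x_n)=\varphi_n(x_n)$, we have

$$\varphi_{n+1}(x_{n+1})\le\varphi_n(x_n)+8^{-n-1}\le\varphi_n(x_{n+1})+2\cdot8^{-n}.$$

Thus $\eta\|x_{n+1}-x_n\|^2\le2\cdot4^{-n}$, and $x_n$ converges to some $x\in B$.

Because $\sum_{n\ge1}2^{-n}=1$, the terms in $\|\cdot\|^2$ cancel in the limit. Hence $\varphi_n$ converges uniformly on $B$ to

$$\varphi=g-\langle u,\cdot\rangle+\text{const},\qquad\text{where } u=2\eta\sum_{n\ge1}2^{-n}x_n .$$

It follows that $\varphi(x_n)\to\inf_B\varphi$, so $x$ minimizes the l.s.c. function $\varphi$. Finally, $\|u\|\le2\eta\rho$ and $\eta$ is arbitrary. $\square$

**Proof of Theorem 1.1.** Choose $r\ge0$ and $\delta>0$ such that $\partial f_1(x)=\partial f_2(x)$ for $\|x-\bar x\|<\delta$, and such that (1) holds for all $y$ with $\|y-\bar x\|<\delta$ in the following two cases:

* $f=f_1$ and $v\in\partial f_1(x)$, with $\|x-\bar x\|<\delta$ and $\|v-\bar v\|<\delta$;
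* $f=f_2$ and $(x,v)=(\bar x,\bar v)$.

In the first case no condition on $f_1(x)$ is needed, since subdifferential continuity supplies it when $\delta$ is small.

Put $s=r+2$ and fix $\rho>0$ with $(1+s)\rho<\delta$. Let $B$ and $U$ be the closed and open balls of radius $\rho$ about $0$. We normalize by setting

$$g_i(y)=f_i(\bar x+y)-f_i(\bar x)-\langle\bar v,y\rangle+\frac s2\|y\|^2,\qquad i=1,2 .$$

Then $g_i(0)=0$ and

$$u\in\partial g_i(x)\iff\bar v+u-sx\in\partial f_i(\bar x+x). \tag{2}$$

In particular, $\partial g_1=\partial g_2$ on $B$. For $x,u\in B$ we have $\|u-sx\|<\delta$. Using $\|y\|^2=\|x\|^2+2\langle x,y-x\rangle+\|y-x\|^2$, the two cases of (1) therefore give

$$g_1(y)\ge g_1(x)+\langle u,y-x\rangle+\|y-x\|^2\qquad\text{for } x,y,u\in B \text{ with } u\in\partial g_1(x), \tag{3}$$

$$g_2(y)\ge\|y\|^2\qquad\text{for } y\in B. \tag{4}$$

Adding two instances of (3) yields $2\|x-x'\|^2\le\langle u-u',x-x'\rangle$, and hence

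$$\|x-x'\|\le\|u-u'\|\qquad\text{for } x,x',u,u'\in B \text{ with } u\in\partial g_1(x),\ u'\in\partial g_1(x'). \tag{5}$$

**Claim 1.** *If $u\in U$ and $x$ minimizes $g_2-\langle u,\cdot\rangle$ over $B$, then $\|x\|\le\|u\|$ and $u\in\partial g_1(x)$.*

**Proof of Claim 1.** By (4) and comparison with the point $0$, we have $\|x\|^2\le g_2(x)\le\langle u,x\rangle$. So $g_2(x)$ is finite and $\|x\|\le\|u\|<\rho$. Thus $x$ is an unconstrained local minimizer, and $u\in\partial g_2(x)=\partial g_1(x)$.

**Claim 2.** *For every $u\in U$, the function $g_2-\langle u,\cdot\rangle$ has a minimizer $p(u)$ over $B$, and $p(u)$ is the only $x\in B$ with $u\in\partial g_1(x)$.*

**Proof of Claim 2.** By (4) and Lemma 2.1, there are $u_n\to u$ in $U$ such that $g_2-\langle u_n,\cdot\rangle$ has a minimizer $x_n$ over $B$. By Claim 1 and (5), the sequence $(x_n)$ is Cauchy. Its limit $x\in B$ satisfies

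$$g_2(x)-\langle u,x\rangle\le\liminf_n\big[g_2(x_n)-\langle u_n,x_n\rangle\big]\le g_2(y)-\langle u,y\rangle\qquad\text{for all } y\in B .$$

Take $p(u)=x$. The last assertion follows from Claim 1 and (5).

**Claim 3.** *The function $h(u)=g_2(p(u))-g_1(p(u))$ vanishes on $U$.*

**Proof of Claim 3.** Both terms are finite, since both functions have a subgradient at $p(u)$. Let $x=p(u)$ and $x'=p(u')$ with $u,u'\in U$. The minimality of $x'$ and inequality (3) give, respectively,

$$g_2(x')-g_2(x)\le\langle u',x'-x\rangle,\qquad g_1(x')-g_1(x)\ge\langle u,x'-x\rangle .$$

Subtracting and using (5), we get

$$h(u')-h(u)\le\langle u'-u,x'-x\rangle\le\|u'-u\|^2 .$$

By symmetry, $|h(u')-h(u)|\le\|u'-u\|^2$. So $h$ has derivative zero on the ball $U$ and is constant. Claim 1 gives $p(0)=0$, so the constant is $0$.

To finish, fix $\varepsilon>0$ with $(1+s)\varepsilon<\rho$. Let $v\in\partial f_1(x)$ with $\|x-\bar x\|\le\varepsilon$ and $\|v-\bar v\|\le\varepsilon$. Then $z=x-\bar x$ and $u=v-\bar v+sz$ lie in $U$, and $u\in\partial g_1(z)$ by (2). Claim 2 gives $z=p(u)$, and Claim 3 gives $g_1(z)=g_2(z)$. That is,

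$$f_1(x)-f_1(\bar x)=f_2(x)-f_2(\bar x). \tag{6}$$

This is the asserted identity, with $k=f_1(\bar x)-f_2(\bar x)$.

If $(x,v)\to(\bar x,\bar v)$ with $v\in\partial f_2(x)$, then eventually $v\in\partial f_1(x)$ and (6) applies. Its left side tends to $0$, so $f_2$ is subdifferentially continuous at $\bar x$ for $\bar v$. $\square$

**Remark 2.2.** The proof uses less than is assumed about $f_2$. Keep the hypotheses on $f_1$, and suppose only that $f_2$ is l.s.c., that $\bar v\in\partial_p f_2(\bar x)$, and that $\partial f_2(x)\subset\partial f_1(x)$ for $x$ near $\bar x$. The same argument then gives both conclusions of Theorem 1.1. It also shows that $f_2$ is prox-regular at $\bar x$ for $\bar v$. Indeed, in the final step $z$ minimizes $g_2-\langle u,\cdot\rangle$ over $B$, which is inequality (1) for $f_2$ at $(x,v)$, for all $y\in\bar x+B$ and with $s$ in place of $r$.
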